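# Optimal Mapping Schemas for Integer-Sized Inputs and Fixed Reducer Capacity, with an Approximation Scheme for the All-to-All Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping schema places inputs in reducers of limited capacity so that every required pair of inputs shares a reducer. Afrati, Dolev, Korach, Sharma and Ullman introduced the all-to-all (A2A) and X-to-Y (X2Y) problems for inputs of different sizes, proved them NP-hard, and asked when optimal schemas can be constructed. We show that, for integer sizes and every fixed bound on the capacity, both problems can be solved exactly in deterministic polynomial time. This holds for the communication cost and for the number of reducers. For A2A with arbitrary sizes, we give a polynomial-time approximation scheme for the least capacity that a given number of reducers needs. It uses no additional reducer. Both results rest on a constructive existence theorem for graph decompositions with boundedly many large vertex classes whose cardinalities may have arbitrary ratios. The exponents of the running times are absolute constants, but the constant factors are enormous.

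## 1. Introduction

In one round of MapReduce, an output can be computed only by a reducer that has received every input on which it depends. Designing such a round means deciding which inputs are copied to which reducers.

**Communication Cost and Reducer Capacity.** The *load* of a reducer is the total size of its inputs, and its *capacity* is an upper bound on its load. The *communication cost* is the sum of the loads. The basic question is which combinations of capacity, communication cost and number of reducers are attainable.

**Motivating Examples.**

*Example 1 (similarity join).* Documents of different lengths must be compared in pairs on $z$ machines. We want to know how much memory each machine needs.

*Example 2 (one reducer matters).* For $m\ge3$ unit inputs, $\binom m2$ reducers of capacity 2 suffice. With one reducer fewer, capacity 3 is necessary. More generally, approximating the capacity within a factor smaller than $1+1/k$ determines the exact minimum number of reducers of capacity $k$. So approximating the number of reducers, however closely, does not answer Example 1.

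**Problem Statements.** We are given $m\ge2$ inputs with positive rational sizes, of total size $s$, and a list of $z$ reducers with capacities $q_1,\dots,q_z$. Put $q=\max_r q_r$. Following [1]:

- In the *A2A problem*, all pairs of inputs are required.
- In the *X2Y problem*, the inputs form two disjoint lists, and the required pairs have one input in each.

A *mapping schema* respects the capacities and places each required pair in a common reducer. Reducers may stay empty.

Throughout, *polynomial time* means deterministic time $O(L^c)$, where $L$ is the length of the input and output and $c$ is an absolute constant. The hidden factor may depend on the parameters declared fixed.

**Outline of Paper and Our Contribution.** There are two main results.

**Theorem 1 (Optimal mapping schemas).** *Fix $d$ and $k$. Consider A2A or X2Y instances with at most $d$ distinct sizes, in which no reducer can hold more than $k$ inputs. In polynomial time one can decide whether a mapping schema exists and, if so, construct one of minimum communication cost.*

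Integer sizes with capacities at most a fixed integer $q$ are covered by $d=k=q$. Trying all $z\le m^2$ also gives the minimum number of identical reducers.

**Theorem 2 (Approximation scheme).** *Fix $\varepsilon>0$. For A2A instances with arbitrary sizes, the following can be done in polynomial time.*

1. *Either correctly report that no mapping schema exists, or construct one on the same $z$ reducers with capacities $q_r+\varepsilon q$. If the original instance has a schema of cost $c^*$, the new schema costs at most $c^*+\varepsilon qz$. For identical capacities, it also costs at most $(1+\varepsilon)c^*$.*
2. *Given the sizes and $z$, construct a schema on $z$ identical reducers whose capacity is at most $1+\varepsilon$ times the least possible.*

The paper is organized as follows.

- Section 2 introduces *plans*, which record how often each input plays each role, and states our existence theorem for them.
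- Section 3 shows that the running time in Theorem 2(2) cannot be polynomial in $1/\varepsilon$ unless P = NP.
- Sections 4–7 prove the existence theorem by an algorithm.
- Sections 8 and 9 derive Theorems 1 and 2.

**Related Work.** Mapping schemas come from Afrati, Das Sarma, Salihoglu and Ullman [2]. For different sizes, Afrati et al. [1] approximate the A2A communication cost within a factor 4 when no input exceeds $q/2$. They construct optimal schemas for equal sizes and special values of $q$ and $m$. They leave open further optimal cases and reducers of different capacities. Bermond et al. [5] approximate the number of A2A reducers within $3+\sqrt5$. Maheri, Namboodiri and Elia [16] study the maximum load for equal-sized files.

With equal sizes, an A2A schema is a covering design. For fixed $q$ and large $m$, these are treated by Wilson [20], Caro and Yuster [6], and Chee et al. [7]. General decomposition theorems are due to Keevash [14] and to Glock, Kühn, Lo and Osthus [11]; see also Delcourt and Postle [8]. Designs with one hole, a particular problem with two classes, are studied in [9, 10].

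The closest result to ours is Keevash's theorem on generalized partite decompositions, which we use on subproblems of bounded order. It needs vertex classes of comparable cardinality and densities that are not too small. An optimal mapping schema offers neither guarantee. One size may occur $\log m$ times and another $\sqrt m$ times, and some kind of reducer may be needed only a few times. To our knowledge, neither Theorem 1 nor an approximation scheme for the capacity was known.

We also use several older ideas: the AU method of Afrati and Ullman [3], pushing errors into a small vertex set as in iterative absorption [4], switchings in the style of Sauer and Spencer [19], Graver's sign-compatible decompositions [12], and the dual approximation of Hochbaum and Shmoys [13].

## 2. Mapping Schemas and Plans

Let $G$ be a graph whose vertices are partitioned into nonempty *classes* $V_i$, with $n_i=|V_i|$. The vertices of $V_i$ have *type* $i$. A pair with ends in $V_i$ and $V_j$ has type $ij$, where $i=j$ is allowed.

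A *pattern* is a graph with at least one vertex, whose vertices are called *slots* and have types. A *copy* of a pattern is an injective, type-preserving map from its slots to $V(G)$. It *uses* the images of the pattern's edges. In a mapping schema, a copy will describe one reducer and the pairs for which that reducer is responsible.

Fix a finite set of types and a finite family $\mathcal F$ of patterns, with disjoint slot sets and at most $k$ slots each. Let $D$ be the set of edge types occurring in $\mathcal F$. A pair is *missing* if its type is in $D$ but it is not an edge of $G$. Write $\deg_j(\sigma)$ for the number of neighbors of type $j$ of a slot $\sigma$.

**Plan.** A *plan* for $G$ consists of nonnegative integers $x_F$ and $p(v,\sigma)$, the latter zero unless $v$ and $\sigma$ have the same type, such that

$$\sum_v p(v,\sigma)=x_F\qquad\text{for every slot $\sigma$ of every $F\in\mathcal F$,}\tag{P1}$$

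$$\sum_\sigma p(v,\sigma)\deg_j(\sigma)=\deg_G(v,V_j)\qquad\text{for all $v$ and $j$.}\tag{P2}$$

A *realization* consists of $x_F$ copies of each $F$, whose used pairs partition $E(G)$, and in which $v$ fills $\sigma$ exactly $p(v,\sigma)$ times. Every decomposition of $G$ into copies realizes some plan.

If $F$ has $e_F(ij)$ edges of type $ij$, then (P1) and (P2) give

$$e_G(ij)=\sum_F x_F\,e_F(ij).\tag{P3}$$

Call prescribed degrees *consistent* if those from $V_i$ to $V_j$ have the same sum as those from $V_j$ to $V_i$, and this sum is even when $i=j$. By (P1) alone, the left sides of (P2) are consistent. They remain consistent after subtracting the degrees of any graph.

A plan is *$C$-even* if $|p(v,\sigma)-p(v',\sigma)|\le C$ whenever $v,v'$ lie in the same class. Then $p(v,\sigma)=x_F/n_i\pm C$ for $v\in V_i$ and each slot $\sigma$ of $F$ of type $i$.

*Example 3.* For $G=K_{43}$ and $F=K_7$, taking $x_F=43$ and $p\equiv1$ gives a plan. It has no realization, since there is no projective plane of order 6.

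Such failures disappear when all the numbers are large.

**Theorem 3 (Realization).** *Fix $\mathcal F$ and $C$. There is $N$ with the following property. Suppose that a $C$-even plan has all $n_i\ge N$ and all $x_F\ge N$, and that each vertex lies in at most $C$ missing pairs. Then the plan has a realization, which can be constructed in polynomial time.*

Nothing is assumed about the ratios among the $n_i$ and the $x_F$.

## 3. Intractability of Minimizing the Reducer Capacity

We apply the big-input construction of [1] to 3-Partition.

**Theorem 4.** *Minimizing the common capacity of $z$ reducers in the A2A problem is strongly NP-hard. Hence it has no fully polynomial approximation scheme unless P = NP.*

*Proof.* Take a 3-Partition instance with $3t$ integers in $(b/4,b/2)$ of sum $tb$, where $t\ge2$. Add a big input of size $(t-1)b$, and set $q=tb$ and $z=t+1$.

Given a partition, place all original inputs in one reducer, and place each triple with the big input in a reducer of its own.

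Conversely, consider any schema. Since $s>q$, each original input lies in at least two reducers. If the big input lies in $r$ reducers, then $r(t-1)b+2tb\le(t+1)tb$, so $r\le t$. These reducers contain all the original inputs and have room $b$ each for them. They therefore give a partition. ∎

## 4. Realizing a Plan: Preliminary Results

**Lemma 5 (Splitting).** *Given $O(n)$ elements, $O(n)$ weight functions with values $O(1)$, and at most $n$ proportions summing to 1, one can partition the elements in polynomial time so that each part receives its proportion of every total weight up to $O(n^{0.51})$.*

*Proof.* Assign the elements independently with the given proportions. Hoeffding's inequality and a union bound give errors $O(\sqrt{n\log n})$. The method of pessimistic estimators [18] makes the choice deterministic. ∎

**Lemma 6 (Gluing).** *Partition the slots of a pattern $F$ into fragments. For each fragment, suppose we have a list of $x\ge1$ injective, type-preserving maps of its slots. Let $\Phi$ be a graph of forbidden pairs. Suppose each vertex of $V_i$ occurs at most $\mu_i$ times in all the lists together, and has at most $\varphi_{ij}$ forbidden partners in $V_j$. Assume that*

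$$\mu_i\le \frac{x}{4k^2},\qquad(\varphi_{ij}+k\mu_i)\,\mu_j\le \frac{x}{4k^2},$$

*the first for every type in $F$, and the second for both orders of each edge type occurring between different fragments.*

*Then the lists can be merged in polynomial time into $x$ copies of $F$, so that the edges between fragments use distinct pairs outside $\Phi$.*

*Proof.* Merge the lists one at a time. To merge the list built so far with the next one, first match their entries arbitrarily into couples. We maintain a set of *accepted* couples. The two halves of an accepted couple are vertex-disjoint. The cross pairs of accepted couples avoid $\Phi$, one another, and the cross pairs of earlier merges.

Call a pair *blocked* if it lies in $\Phi$ or is a cross pair of an accepted couple or an earlier merge. A vertex of $V_i$ has at most $\varphi_{ij}+k\mu_i$ blocked partners in $V_j$.

Let $(A,B)$ be an unaccepted couple. Choose a couple $(A',B')$ that shares no vertex with it, such that neither $(A,B')$ nor $(A',B)$ has a blocked cross pair. The first condition excludes at most $x/4$ couples. Each of the at most $k^2/2$ cross edges excludes at most $2x/(4k^2)$ more. So a choice exists.

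Replace the two couples by $(A,B')$ and $(A',B)$, and accept the first. If $(A',B')$ was accepted, accept the second as well. This is allowed because a cross pair common to the two new couples would have an end in both $A'$ and $B'$. The number of accepted couples increases, so at most $x$ steps complete the merge. ∎

**Corollary 7 (Prescribed degrees).** *For every $K\ge1$ there is $\gamma>0$ such that the following holds. Let $U,U'$ be equal or disjoint sets with at least $1/\gamma$ elements each, and let $0<\lambda\le\gamma$. Prescribe consistent integer degrees that are within a factor $K$ of $\lambda|U'|$ on $U$, and of $\lambda|U|$ on $U'$. Suppose each vertex is forbidden to at most a $\gamma$ fraction of the other set. Then a simple graph between $U$ and $U'$ with these degrees and no forbidden pair can be found in polynomial time.*

*Proof.* List each vertex as often as its degree. If $U=U'$, cut the list into two equal halves. Apply Lemma 6 to a single edge, noting that $x\ge\lambda|U||U'|/(2K)$. ∎

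**Lemma 8 (Evening out).** *For every $\mathcal F$ and $R$ there is $C$ such that the following holds. If $G$ has a plan, and for each $j$ the numbers $\deg_G(v,V_j)$ vary by at most $R$ within each class, then $G$ has a $C$-even plan with the same numbers $x_F$.*

*Proof.* For a class, let $A$ be the matrix $(\deg_j(\sigma))$ over the slots of its type. Write $y\sqsubseteq y'$ if each coordinate of $y$ lies between 0 and that of $y'$. By Dickson's lemma, for each integer vector $e$ with $\|e\|_\infty\le R$, the nonzero integer solutions of $Ay=e$ have finitely many $\sqsubseteq$-minimal elements. Let $C$ bound all their entries in absolute value, over all classes.

Among plans with the given $x_F$, take one minimizing $\sum p(v,\sigma)^2$. Suppose that $\Delta=p(v,\cdot)-p(v',\cdot)$ has $|\Delta(\sigma)|>C$ for two vertices of one class. Repeatedly subtracting minimal solutions gives $\Delta=y_0+y_1+\cdots$, where every $y_l\sqsubseteq\Delta$, every $\|y_l\|_\infty\le C$, and $Ay_l=0$ for $l\ge1$.

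Some $y=y_l$ with $l\ge1$ has $y(\sigma)\ne0$. Subtract $y$ from $p(v,\cdot)$ and add it to $p(v',\cdot)$. The result is a plan, and the sum of squares drops by $2\langle y,\Delta-y\rangle>0$. This is a contradiction. ∎

## 5. Classes of Comparable Cardinality: A Recursive AU Method

Call a plan *$(B,\eta)$-balanced of order $n$* if it is $\eta n$-even, each vertex lies in at most $\eta n$ missing pairs, and

$$n/B\le n_i\le Bn,\qquad n^2/B\le x_F\le Bn^2\qquad\text{for all $i$ and $F$.}$$

In Sections 5 and 6 and the Appendix, implicit constants depend only on $\mathcal F$, $B$ and, where present, $C$. We choose $\eta$ small in terms of them, and then take the order large.

**Lemma 9.** *For every $\mathcal F$ and $B$ there is $\eta>0$ such that every $(B,\eta)$-balanced plan of sufficiently large order has a realization.*

The Appendix derives this from Keevash's theorem. We now make it constructive.

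**Theorem 10.** *For every $\mathcal F$ and $B$ there is $\eta>0$ such that every $(B,\eta)$-balanced plan of sufficiently large order can be realized in polynomial time.*

For a prime $P$, the AU method arranges $P^2$ *cells* into $P+1$ *teams* of $P$ *lines*. Each line has $P$ cells, each team partitions the cells, and two cells lie on exactly one common line. We create one subproblem for each line. One further subproblem, the *hub*, takes up the rounding errors.

**Algorithm 1.** We are given a $(2B,2\eta)$-balanced plan of order $n$. If $n$ is below a large constant $n_*$, search exhaustively. Otherwise choose a prime $P\in[n^{1/20},2n^{1/20}]$, and put

$$\rho=P^{-1/4},\qquad \tau=1-\rho+\rho^2,\qquad g(v,j)=\deg_G(v,V_j).$$

We discuss only edge types in $D$, for which $g(v,j)=\Theta(n)$. All other degrees are zero.

1. *Form the cells.* Use Lemma 5 to divide the vertices into $P^2$ cells. Each cell has a *hub part* of proportion $\rho/P^2$ and an *outer part* of proportion $(1-\rho)/P^2$. The weights are the functions $p(\cdot,\sigma)/n$ and the indicators of the sets $V_j$ and $N_G(v)\cap V_j$. On any union of parts, the error is $O(n^{0.61})=O(n/P^7)$.

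2. *Divide the numbers of the outer vertices.* For an outer vertex $v$ and a line $\ell$ through its cell that is not in team 0, set
$$p_\ell(v,\sigma)=\left\lfloor\left(\frac{P-1}{P^2}+\frac{\rho}{2P^3}\right)p(v,\sigma)\right\rfloor .$$
Its line in team 0 receives the remainder of $p(v,\sigma)$. On all $P+1$ lines, $p_\ell(v,\sigma)=p(v,\sigma)/P\pm O(n/P^2)$.

3. *Divide the edges that have an outer end.* Such an edge between different cells goes to the line through those cells. To satisfy (P2) on a line outside team 0, an outer vertex $v$ now needs $(\frac12+o(1))\rho g(v,j)/P^3$ more edges to $V_j$. Take them from its $(1+o(1))\rho g(v,j)/P^2$ edges to the hub part of its own cell. These suffice for all $P$ such lines. All remaining edges with an outer end go to the team 0 line of their cell. There, (P2) holds at $v$ by subtraction.

4. *Divide the numbers of the hub vertices.* Set $x_{F,\ell}=\lfloor(1-\rho+\rho\tau)x_F/P^2\rfloor$. Giving each hub vertex $y$ on $\ell$ the value $\lfloor\tau p(y,\sigma)/P\rfloor$ satisfies (P1) up to $O(n^2/P^3)$. Spread this error evenly over the $\Theta(\rho n/P)$ hub vertices of the appropriate type on $\ell$. Then (P1) holds exactly, and
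$$p_\ell(y,\sigma)=\tau p(y,\sigma)/P\pm O(\rho^3n/P).$$

5. *Complete the lines.* A hub vertex $y$ on $\ell$ has received $(1-\rho)g(y,j)/P\pm O(n/P^2)$ edges to $V_j$. For (P2) it needs $(1+o(1))\rho^2g(y,j)/P$ more. These deficits are consistent, because (P1) holds and outer vertices have no deficit. Supply them by Corollary 7 with $\lambda=\rho$, applied to the hub vertices on $\ell$. Forbid missing pairs and pairs within a cell, which form an $O(\eta)+o(1)$ fraction at each vertex. Two lines share at most one cell, so no edge is taken twice.

6. *Recurse.* Give all remaining edges and numbers to the hub $H$, the union of the hub parts. Solve the subproblems on the lines and on $H$.

*Proof of Theorem 10.* The hub satisfies (P1) and (P2) by subtraction. Since $1/P=\rho^4$, its numbers are

$$p_H(y,\sigma)=\rho\,p(y,\sigma)\pm O(\rho^2n),\qquad x_{F,H}=(1\pm O(\rho))\,\rho^2x_F,$$

so they are positive. Each hub vertex has given $O(\rho^2n)$ of its edges inside $H$ to the lines.

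On a line, $p_\ell=p/P\pm O(\rho n/P)$ and $x_{F,\ell}=(1\pm O(\rho))x_F/P^2$. Each vertex on it has $O(\rho n/P)$ newly missing pairs, since they all lie within its cell or within the hub.

Thus a $(B',\eta')$-balanced plan yields $((1+O(\rho))B',\eta'+O(\rho))$-balanced plans of orders $n/P$ and $\rho n$. These orders lie between $n^{0.9}$ and $n^{79/80}$, and $\rho\le n^{-1/80}$. So the sum of the values of $\rho$ along any branch tends to 0 as $n_*\to\infty$.

Starting from a $(B,\eta)$-balanced plan, all subproblems therefore stay $(2B,2\eta)$-balanced. The leaves have order at least $n_*^{0.9}$, so the exhaustive searches succeed by Lemma 9.

For an absolute constant $c\ge3$, the running time satisfies $T(n)\le(P^2+P)T(n/P)+T(\rho n)+O(n^c)$. Hence $T(n)=O(n^c)$. ∎

## 6. Classes of Two Very Different Cardinalities

Suppose the types are divided into *left* and *right*, and no pattern has an edge between two left slots. Let $F^-$ be $F$ without its edges between right slots.

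**Theorem 11.** *Fix such a family $\mathcal F$, and fix $B$ and $C$. There are $\Lambda$ and $\eta>0$ such that the following holds for all sufficiently large $a$ and all $b\ge\Lambda a$. Suppose we have a $C$-even plan with the patterns $F^-$, in which:*

- *the left cardinalities, the right cardinalities and the $x_F$ are within a factor $B$ of $a$, $b$ and $ab$, respectively;*
- *each left vertex lies in at most $\eta b$ missing pairs, and each right vertex in at most $\eta a$.*

*Let $\Phi$ be a graph on the right vertices with maximum degree at most $\eta a$. Then one can realize the plan in polynomial time so that the images of the deleted right–right edges are distinct and lie outside $\Phi$.*

Choose a constant $K\ge1$ such that the plan calls for at most $Ka$ right–right pairs at any vertex. Put $\Lambda=4KB$ and $b_t=b/2^t$. We halve the right side repeatedly, letting the two halves share a few vertices.

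A *piece of depth $t$* is a subgraph of $G$ with its own plan $(x',p')$. It contains all the left vertices, a set $S$ of *ordinary* right vertices, and a set $W$ of *exceptional* right vertices. Ordinary vertices retain all their edges and numbers. Exceptional vertices satisfy $p'\le p$. For a constant $E$, we maintain three invariants.

- (a) $|W|\le Eb_t^{2/3}$.
- (b) For each right class $V_j$ and left vertex $u$, the cardinalities of $S\cap V_j$ and $S\cap V_j\cap N_G(u)$ are within $Eb_t^{2/3}$ of $2^{-t}$ times their initial values.
- (c) The $x'_F$, and the $p'(u,\sigma)$ for left vertices $u$, are within 1 of $2^{-t}$ times their initial values.

**Algorithm 2.** Start with the whole graph as a piece of depth 0, with $W$ empty.

*The first phase: halving.* While $b_t>2\Lambda a$, put $\zeta=b_t^{-1/3}$ and $\lambda=a^{-1/10}$, and split each piece as follows.

1. Use Lemma 5 to split $W$ into $W_1,W_2$ in equal proportions, and $S$ into $S_1,S_2,Z$ in proportions
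$$\tfrac12-(1-\lambda)\zeta,\qquad \tfrac12-\lambda\zeta,\qquad\zeta.$$
The weights are $p'(\cdot,\sigma)/a$, the class indicators, and adjacency in the piece to each left vertex within each class. The errors are $O(b_t^{0.51})=o(\lambda b_t^{2/3})$. Child $i$ has ordinary set $S_i$ and exceptional set $W_i\cup Z$. The vertices of $S_i\cup W_i$ bring all their current edges and numbers to it.

2. Give child 2 the totals $\lfloor x'_F/2\rfloor$. Give each left vertex half of its numbers, rounded so that (P1) holds. For a right slot, $S_2\cup W_2$ falls short of the total by $\Theta(\lambda ab_t^{2/3})$. Spread this amount evenly over the vertices of $Z$ of that type. Each gets $\Theta(\lambda a)$, which is less than its current number $\Theta(a)$.

3. For each left–right type $ij\in D$, condition (P2) in child 2 now requires $\Theta(\lambda b_t^{2/3})$ more edges at each vertex of $V_i$, and $\Theta(\lambda a)$ at each vertex of $Z\cap V_j$. These degrees are consistent by (P1). By (b) and the splitting, the missing pairs between these two sets form an $O(\eta)+o(1)$ fraction at each vertex. Supply the edges by Corollary 7.

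4. Give all remaining edges and numbers to child 1. It satisfies (P1) and (P2) by subtraction.

Halving and rounding preserve (c). The new errors in (a) and (b) are at most $\frac12Eb_t^{2/3}+O(b_t^{2/3})$. Once $a$ is large, the implicit constant here does not depend on $E$. Since $\frac12<2^{-2/3}$, a sufficiently large $E$ preserves both invariants.

*The second phase: solving a final piece.* Now $\Lambda a\le b_t\le2\Lambda a$, so each right class has at least $3Ka$ ordinary vertices.

5. *Remove the exceptional vertices.* By (P2), the edges at $y\in W$ can be divided into $p'(y,\sigma)$ stars for each slot $\sigma$, each with $\deg_i(\sigma)$ ends in every left class $V_i$. A star may be empty. It starts a copy in which $y$ fills $\sigma$ and the star's ends fill the left neighbors of $\sigma$. There are $O(a^{5/3})$ stars.

   Complete them, one slot at a time, to copies of the full patterns. For each slot, choose a left or ordinary vertex that is new to the copy and has been chosen fewer than $a^{0.8}$ times. Require each new pair to be unused, not missing, and outside $\Phi$.

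   Such a choice exists. The limit on the number of choices excludes $O(a^{5/3-0.8})=o(a)$ candidates. A filled slot other than that of $y$ excludes $O(\eta a+a^{0.8})$, since a left vertex lies in at most $|W|$ stars. The vertex $y$ constrains only right slots, and excludes at most $(K+\eta)a$ candidates.

6. *Pass to a balanced plan.* Subtract these copies from the graph and the plan, and delete $W$. Each remaining number $p'$ changes by $O(a^{0.8})$.

   For every right–right edge type of $\mathcal F$, add to the graph all unused pairs of that type within $S$ that are outside $\Phi$. With respect to the full patterns, each ordinary vertex now has a surplus degree of at least $a$ in each such type incident with its class. The surpluses are consistent, and vary by $O(\eta a)$ within a class.

   Assign the surplus of each type to a new pattern consisting of one edge. For a type $ii$, divide each surplus as evenly as possible between the two slots, keeping their totals equal. The result is an $(O(1),O(\eta))$-balanced plan of order $a$. Realize it by Theorem 10, and discard the copies of the new patterns.

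*Proof of Theorem 11.* We have checked that every step can be carried out. The final pieces partition the edges of $G$ and the numbers of the plan. Within a piece, the right–right pairs used are distinct and avoid $\Phi$. Each of them contains an ordinary vertex, which belongs to no other final piece. So they are also distinct across pieces. There are $O(b/a)$ pieces, and each takes polynomial time. ∎

## 7. A Hybrid Algorithm for Large Classes with Arbitrary Ratios

We now prove Theorem 3, realizing the patterns in increasing order of magnitude of $x_F$.

**Separating the scales.** Let $Q$ be the list of all the numbers $n_i$, $n_in_j$ and $x_F$. Let $f(B)\ge B^3$ be a sufficiently fast-growing function, depending on $\mathcal F$ and $C$. Put $B_0=2$, $B_{r+1}=f(B_r)$ and $N=B_{|Q|^2+1}$.

By the pigeonhole principle, some $B=B_r$ with $r\le|Q|^2$ has no ratio of two members of $Q$ in $(B,f(B)]$. For members of $Q$, write $y\asymp y'$ if they are within a factor $B$, and $y\ll y'$ if $y'>f(B)y$. Then $\asymp$ is an equivalence relation, and its classes are ordered by $\ll$.

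Implicit constants below depend on $\mathcal F$, $C$ and $B$. A term $o(1)$ can be made as small as these parameters require by the choice of $f(B)$. This applies in particular to $1/n_i$ and $1/x_F$, because $N\ge f(B)$. Only finitely many restrictions of $\mathcal F$ will occur, so one choice serves them all.

**Algorithm 3.** Group the patterns into *stages* according to the $\asymp$-class of $x_F$, and process the stages in increasing order. Each stage realizes its numbers $p(v,\sigma)$ exactly, on distinct unused edges of $G$.

Let $M$ be one of the numbers $x_F$ of the current stage. Call $ij\in D$ *tight* if $n_in_j\asymp M$, and *loose* if $n_in_j\gg M$. By (P3), each edge of a current pattern is tight or loose, and no later pattern has a tight edge. The current stage must therefore use up all remaining tight edges, and its numbers satisfy (P2) for them.

By evenness, a vertex of $V_i$ occurs

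$$o(M/n_i)+O(1)\ \text{ times in earlier stages, and }\ O(M/n_i+1)\ \text{ times up to and including this one.}\tag{1}$$

For a tight type $ij$, it consequently has only $o(n_j)$ missing or previously used pairs.

1. *Realize the tight edges.* View the tight types as the edges of a graph on the types, with loops allowed. Take a component containing an edge $ij$, where $n_i\le n_j$. Restrict the current patterns to their slots with types in this component, ignoring empty restrictions.

   Two tight edges $ij$ and $jl$ force $n_i\asymp n_l$. So there are two cases.

   - If $n_i\asymp n_j$, all cardinalities in the component are equivalent, and all edges of the restricted patterns are tight. The restricted plan on the unused tight edges is $(B,o(1))$-balanced of order $n_i$. Apply Theorem 10.
   - If $n_i\ll n_j$, the component is bipartite, with left cardinalities equivalent to $a=n_i$ and right cardinalities equivalent to $b=n_j$. No current pattern has a left–left edge, since $a^2\ll M$. Left–right edges are tight, and right–right edges are loose. Apply Theorem 11, letting $\Phi$ consist of the missing and previously used right–right pairs. Its hypotheses follow from (1).

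2. *Form the fragments.* For a current pattern $F$, the slots in each component form a fragment, for which step 1 produced $x_F$ partial copies. Make each remaining slot $\sigma$ a fragment by itself, with a list containing each vertex $v$ exactly $p(v,\sigma)$ times.

3. *Glue.* Apply Lemma 6 to each current pattern in turn. Forbid the missing pairs and all pairs used so far, including those from step 1.

*Proof of Theorem 3.* It remains to justify step 3. Every edge between fragments is loose. By (1), we may take both $\mu_i$ and $\varphi_{ij}$ to be $O(M/n_i+1)$. Then $\mu_i=o(M)$, and for a loose type $ij$,

$$(\varphi_{ij}+k\mu_i)\mu_j=O\!\left(\frac{M^2}{n_in_j}+\frac M{n_i}+\frac M{n_j}+1\right)=o(M).$$

Since $x_F\ge M/B$, Lemma 6 applies.

After the last stage, all the numbers $p(v,\sigma)$ have been realized on distinct edges of $G$. By (P2), no edge is left over. The number of stages is bounded, so the running time is polynomial. ∎

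## 8. An Optimal Algorithm for the A2A and X2Y Mapping Schema Problems

We turn to Theorem 1. Give two inputs the same type if they have the same size and, for X2Y, belong to the same list. There are at most $2d$ types, and they determine the graph $G$ of required pairs.

Given a schema, charge each required pair to one reducer containing it. From each reducer, remove the inputs that lie in no pair charged to it. This decomposes $G$ into copies of patterns with at most $k$ slots and no isolated slot, without increasing the cost.

Conversely, let $w(F)$ be the total size of the slots of $F$. The copies in a decomposition fit into distinct reducers exactly when

$$\sum_{F':\,w(F')\ge w(F)}x_{F'}\ \le\ |\{r:q_r\ge w(F)\}|\qquad\text{for every }F.\tag{2}$$

So we must minimize $\sum_F w(F)x_F$ over the decompositions satisfying (2). Theorem 3 does not cover small classes or rarely used patterns. We handle both by enumeration.

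**Choice of constants.** For a threshold $K\ge1$, split every class of cardinality at most $K$ into singleton classes, and call their members *roots*. Let $\mathcal F$ contain, up to isomorphism, all patterns on the resulting types with at most $k$ slots, no isolated slot, only required edge types, and at most one slot of each root type. For fixed $K$, only finitely many such families arise.

For an integer $T\ge1$, put $R=kT|\mathcal F|$. Choose $C\ge R$ so that Lemma 8 holds for all subfamilies of $\mathcal F$. Choose $N(T)>T$ so that Theorem 3 holds, with this $C$, for all families obtained from those subfamilies by deleting the root slots and dropping empty patterns.

Put $T_0=1$ and $T_{r+1}=N(T_r)$. Let $\psi(K)>K$ bound $T_{|\mathcal F|+1}$ over all the families arising for $K$. Among the first $2d+1$ terms of $1,\psi(1),\psi(\psi(1)),\dots$ there is a $K$ such that no original class has cardinality in $(K,\psi(K)]$. Use this $K$. All these constants are bounded in terms of $d$ and $k$.

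**Algorithm 4.**

1. Enumerate a threshold $T=T_r$ with $r\le|\mathcal F|$, and a division of $\mathcal F$ into *rare* and *frequent* patterns.

2. Enumerate the edge-disjoint collections of copies in $G$ with at most $T$ copies of each rare pattern. By symmetry, it suffices to use the first $R$ inputs of each class. Let $G'$ consist of the remaining edges.

3. Find a cheapest $C$-even plan for $G'$ on the frequent patterns, subject to $x_F\ge N(T)$ and to (2). The rare copies count in both (2) and the cost.

4. Take the best choice over all enumerations. If there is none, report that no schema exists. Otherwise delete the roots and the root slots, realize the remaining plan by Theorem 3, and put the roots back in their slots. Add the rare copies, and assign all copies to reducers in decreasing order of size and capacity.

*Proof of Theorem 1.*

*Running time.* Steps 1 and 2 have boundedly many outcomes. In step 3, write $p(v,\cdot)$ as a common vector for the class of $v$, plus an offset with entries in $[-C,C]$. Enumerate the offsets of the vertices in rare copies, and the set of offsets taken by the other vertices of each class. Keep only the choices that are $C$-even.

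The unknowns are now the common vectors, the $x_F$, and the number of vertices taking each offset. Since the $n_i$ are known, (P1), (P2), nonnegativity and (2) are linear in these unknowns. This is an integer program of bounded dimension, which is solvable in polynomial time [15].

*Feasibility.* By (P3), no frequent pattern has an edge between two roots, so each has a non-root slot. After the deletion in step 4, all classes have cardinality greater than $\psi(K)\ge N(T)$. Each vertex lies in at most $R\le C$ missing pairs. So Theorem 3 applies.

Let $u$ be a root of type $j$. After reinsertion, a pair $uv$ is used $\sum_\sigma p(v,\sigma)\deg_j(\sigma)$ times. By (P2), this is 1 if $uv\in E(G')$ and 0 otherwise. We therefore obtain a decomposition of $G$ satisfying (2).

*Optimality.* Take an optimal decomposition. One of the $|\mathcal F|+1$ intervals $(T_r,T_{r+1}]$ contains none of its numbers $x_F$. Declare the patterns with $x_F\le T_r$ rare. After permuting the inputs within classes, its rare copies are among the collections enumerated in step 2. Its other copies give a plan for $G'$. Lemma 8 makes that plan $C$-even without changing any $x_F$. So step 3 finds a plan of no greater cost. ∎

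The same proof works for any graph of required pairs that is determined by boundedly many types, each with a single size.

## 9. An Approximation Scheme for the A2A Mapping Schema Problem

We reduce arbitrary sizes to Theorem 1 by packing the smallest inputs into bins. The point to prove is that keeping each bin together costs no additional reducer.

Scale so that $q=1$. If an input exceeds 1, there is no schema. If $s\le1$, one largest reducer gives an optimal schema. Assume neither holds. Let $\varepsilon\le1/8$, and let $\delta\le\varepsilon^2$ be a sufficiently small rational constant depending on $\varepsilon$. Call an input *large* if its size exceeds $\varepsilon$, *small* if its size is at most $\varepsilon\delta$, and *medium* otherwise.

**Algorithm 5.**

1. Pack the small inputs by Next-Fit into bins of size $\delta$. Every bin except the last holds more than $(1-\varepsilon)\delta$.
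2. Treat each bin as one input of size $\delta$. Round the other sizes up to multiples of $\varepsilon^2\delta$.
3. Solve this instance optimally with capacities $q_r+10\varepsilon$, and unpack the bins.

The number of sizes and the number of inputs per reducer are now bounded in terms of $\varepsilon$. So Theorem 1 applies in step 3.

**Lemma 12 (Rounding).** *If the original instance has a schema with loads $L_r$, the rounded instance has one with loads at most $L_r+10\varepsilon$.*

*Proof.* Leave the large and medium inputs in place, and remove the small ones. Put the last bin, if there is one, in every reducer. From now on, "bin" means one of the other bins. If $s_0$ is the total size of the small inputs, the number of bins is $g\le s_0/((1-\varepsilon)\delta)\le2s/\delta$.

*Compartments.* For each large input $u$ and small input $v$, fix a reducer $r(u,v)$ that originally contains both. Partition the original small inputs $v$ of reducer $r$ into *compartments* according to the label $\{u:r(u,v)=r\}$. A reducer has at most $2^{1/\varepsilon}$ compartments. For a fixed large input $u$, the compartments whose labels contain $u$ partition the set of all small inputs.

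*Placing the bins.* Each bin independently picks a small input, with probability proportional to size. It then applies to every compartment containing its pick. A compartment $S$ of total size $w(S)$ admits applicants to its reducer up to the quota

$$\left\lfloor\frac{w(S)}{(1-\varepsilon)\delta}+\frac{\varepsilon2^{-1/\varepsilon}}{\delta}\right\rfloor .$$

The admitted bins in a reducer exceed the size of the removed small inputs by at most $3\varepsilon$.

The expected number of applicants to $S$ is at most $w(S)/((1-\varepsilon)\delta)\le2/\delta$. By Chernoff's bound, $S$ overflows with probability at most $\beta=e^{-c/\delta}$, where $c>0$ depends only on $\varepsilon$. This holds even after conditioning on the picks of two bins.

*Pairs with a large input.* Let $J_u$ count the bins rejected by compartments whose labels contain $u$. Every other bin meets $u$. These compartments are disjoint, so changing one pick changes $J_u$ by at most 1. Also, $\mathbb E J_u\le\beta g\le\varepsilon^2s/(2\delta)$. McDiarmid's inequality [17] gives

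$$\Pr[J_u>\varepsilon^2s/\delta]\le\exp\!\big(-\varepsilon^4s/(4\delta)\big).$$

There are at most $s/\varepsilon$ large inputs, and $s>1$. So for small $\delta$, with probability at least $3/4$, every $J_u$ is at most $\varepsilon^2s/\delta$.

The original reducers containing $u$ together contain all the inputs, so there are at least $s$ of them. Spread the bins that miss $u$ evenly over these reducers. Each receives size at most $\varepsilon^2+\delta\le2\varepsilon^2$ on behalf of $u$. Over all its large inputs, a reducer receives at most $2\varepsilon$.

*The remaining pairs.* Two bins, or a bin and a medium input, meet unless one of at most two compartments determined by their picks overflows. There are at most $s/(\varepsilon\delta)$ bins and medium inputs. The expected number of uncovered pairs is therefore at most $\beta s^2/(\varepsilon\delta)^2$, which is at most $s^2/4$ for small $\delta$. With probability at least $3/4$, there are at most $s^2$ of them.

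The original schema covers every pair and every input, so $z\ge\sum_rL_r^2\ge s^2$. We can thus give each uncovered pair to a different reducer, adding at most $2\varepsilon$ to each load.

Both good events occur together with positive probability. All pairs then meet, and each load has grown by at most $7\varepsilon+\delta\le8\varepsilon$. Rounding the sizes multiplies a load by at most $1+\varepsilon$, which adds at most $2\varepsilon$. ∎

*Proof of Theorem 2.* If the rounded instance has no schema, neither does the original, by Lemma 12. Otherwise unpacking gives a schema for the original inputs. Pairs inside a bin are covered because every bin lies in some reducer. The loads are at most $q_r+10\varepsilon$, and Lemma 12 bounds the cost by $c^*+10\varepsilon z$. Rescaling $\varepsilon$ gives the general statement in part 1.

For identical capacities, take a schema of cost $c^*$, and merge any two nonempty reducers whose loads sum to at most 1. The resulting schema has $z'$ nonempty reducers, where $2\le z'\le2c^*$. Run Algorithm 5 for every $z'\le z$ and keep the cheapest result. Its cost is at most $(1+20\varepsilon)c^*$, and we rescale again.

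For part 2, the least capacity $q^*$ lies between the largest size $w_{\max}$ and $mw_{\max}$. Apply part 1 with the capacities $w_{\max}(1+\varepsilon)^j$ for $j=0,1,\dots$, stopping at the first success. This happens no later than the first capacity that is at least $q^*$. The resulting loads are at most $(1+\varepsilon)^2q^*$, and a final rescaling completes the proof. ∎

## 10. Conclusion

When the number of sizes and the number of inputs per reducer are bounded, optimal A2A and X2Y schemas are described exactly by integer programs of bounded dimension, and they can be constructed in polynomial time. For arbitrary sizes, this determines the capacity needed by a given number of A2A reducers to any fixed accuracy.

**Open problems.** Our constants come from design theory and from repeated separation of scales, so the algorithms are not practical. Can the dependence on $1/\varepsilon$ be made singly exponential? We have proved Theorem 2 only for A2A, since the union bound in Lemma 12 can fail when one X2Y list is exponentially larger than the other. Does the theorem hold for X2Y? Finally, for capacities of very different magnitudes, can $q_r+\varepsilon q$ be improved to $(1+\varepsilon)q_r$?

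## Appendix. Proof of Lemma 9

We use the following consequence, for graphs, of Keevash [14, Theorem 3.2].

**Theorem (Keevash).** *Let $F$ be a pattern with $\kappa$ slots, in which every type occurs. Let $h=2^{50\kappa^3}$ and $\theta>0$. There is $c>0$ such that the following holds for all large $n$. Let $G$ have classes with $n/h\le|V_i|\le n$, and let $\theta_{ij}$ be the fraction of pairs of type $ij$ that are edges. Suppose that:*

1. *$\theta_{ij}>\theta$ if $F$ has an edge of type $ij$, and $\theta_{ij}=0$ otherwise.*
2. *The vector $(e_G(ij))$ is an integer multiple of $(e_F(ij))$.*
3. *For each vertex $v$, the vector $(\deg_G(v,V_j))_j$ is an integer combination of the vectors $(\deg_j(\sigma))_j$ of the slots of its type.*
4. *Any $r\le h^\kappa$ distinct vertices, of types $i_1,\dots,i_r$, have $(1\pm c)|V_j|\prod_l\theta_{i_lj}$ common neighbors in each class $V_j$.*

*Then $G$ decomposes into copies of $F$.*

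Take a $(B,\eta)$-balanced plan of order $n$. We first divide $G$ among the patterns, and then force the numbers $p(v,\sigma)$ by adding pendant edges.

For each $F$, obtain $F^+$ by attaching $\lceil4B^3\rceil$ pendant slots to every slot, each with a new type of its own. Let $r_0$ be the largest value of $h^\kappa$ over the patterns $F^+$.

*Step 1: a random coloring.* Independently give each edge of type $ij$ the color $F$ with probability

$$\theta^F_{ij}=x_Fe_F(ij)/e_G(ij).$$

These probabilities sum to 1 by (P3), and the nonzero ones are $\Omega(1)$.

For fixed $\eta$, Chernoff's bound gives the following property, except with probability exponentially small in $n$.

$(*)$ For any $r\le r_0$ distinct vertices $v_l\in V_{i_l}$ with all $i_lj\in D$, and any colors $F_l$, the number of $u\in V_j$ such that every $v_lu$ has color $F_l$ is $n_j\prod_l\theta^{F_l}_{i_lj}\pm O(\eta n)$.

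A multinomial vector with an integer mean equals that mean with at least inverse-polynomial probability. Hence some coloring satisfies $(*)$ and has exactly $x_Fe_F(ij)$ edges of type $ij$ in each color $F$.

*Step 2: correcting the degrees.* The desired degree of $v\in V_i$ into $V_j$ in color $F$ is

$$\sum_{\sigma\text{ in }F}p(v,\sigma)\deg_j(\sigma)=\theta^F_{ij}n_j\pm O(\eta n).$$

The actual degrees thus have errors $O(\eta n)$. Because the edge counts are exact, these errors sum to zero over $V_i$.

For each ordered pair $(i,j)$ with $ij\in D$, fix a color $F_0$ that occurs on this type, and correct the other colors $F$ in turn. While some $v\in V_i$ has a surplus in color $F$, take $v'\in V_i$ with a deficit. Choose $u\in V_j$ such that $vu$ has color $F$ and $v'u$ has color $F_0$, and exchange these two colors. The degrees of $u$ do not change.

Each vertex acts as $v$ or $v'$ only $O(\eta n)$ times, so there are $O(\eta n^2)$ exchanges. Always choose a vertex $u$ that has been chosen fewer than $\sqrt\eta\,n$ times. This rule excludes $O(\sqrt\eta\,n)$ candidates, and ensures that only $O(\sqrt\eta\,n)$ edges change at any vertex. Property $(*)$ initially offers $\Omega(n)$ candidates, so a choice always remains.

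Once the other colors are correct, $F_0$ is correct by (P2). Property $(*)$ still holds, with error $O(\sqrt\eta\,n)$. Let $G_F$ be the graph of color $F$.

*Step 3: forcing the slots.* For each pendant slot of $F^+$, attached to a slot $\sigma$ of type $i$, add to $G_F$ a new class of $\lceil3B^2n\rceil$ vertices. Join each $v\in V_i$ to a uniformly random set of exactly $p(v,\sigma)$ of them, making all these choices independently. Call the resulting graph $G_F^+$.

We check Keevash's conditions for $F^+$ and $G_F^+$. The class cardinalities are within a factor $4B^3\le h$ of one another. The required densities are $\Omega(1)$, and the others are zero. The edge counts are $x_F$ times those of $F^+$. At an old vertex, condition 3 holds with coefficients $p(v,\sigma)$. At a new vertex, it holds because the corresponding slot has degree 1. Since the plan is $\eta n$-even, $(*)$ and the binomial and hypergeometric tail bounds give condition 4, with high probability, with relative error $O(\sqrt\eta)$. This is less than $c$ for small $\eta$.

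So $G_F^+$ decomposes into copies of $F^+$. Fix a new class attached to $\sigma$. The copies in which $v$ fills $\sigma$ correspond bijectively to the $p(v,\sigma)$ edges from $v$ to that class. Deleting the pendant slots, and taking the union over all $F$, gives a realization of the plan. ∎
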